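\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\dist}{\operatorname{dist}}

\title{{\sc\large Technical report}\\[12pt]
Single machine family scheduling with a fixed number of classes: processing-time strategies in polynomial time and the worst-case size of the cost-to-go}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giglio's lemmas yield optimal control strategies for single machine family scheduling with generalized due dates, sequence-dependent setups and controllable processing times. They minimize $f(x+t)+g(x)$ for all $t$, where $g$ is linear and $f$ is given by the list of its breakpoints. The main lemma is strengthened here. The function $g$ may be any convex piecewise linear function, and the minimizer is computed exactly from a set containing the convex breakpoints of $f$ and a suitable procedure that evaluates $f$. For $N$ jobs in $K$ classes, $N^{O(K^2)}$ operations then give the optimal processing time for each candidate class as an explicit function of time, and the optimal class in any given state. This is strongly polynomial for fixed $K$. No method that lists the cost-to-go functions can be polynomial: for $K\ge2$ and $N$ large with respect to $K$, their worst-case number of pieces is shown to be $N^{\Theta(K^2\log N)}$. Two classes of unit jobs without setups already produce $N^{\Omega(\log N)}$ pieces.
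\end{abstract}

\section{Introduction}

Aicardi, Giglio and Minciardi~\cite{AGM} treated the scheduling of job classes on an unreliable machine as an optimal control problem, in which decisions are needed for every possible value of the current time. Giglio~\cite{GiglioJOSH} added setups and removed a restriction on the costs. His dynamic programming procedure rests on lemmas~1 and~2 of~\cite{Giglio}, which determine the minimizer and the minimum of $f(x+t)+g(x)$ as functions of $t$. There, $g$ is linear and decreasing on the feasible interval, $f$ is nondecreasing and piecewise linear, and the jumps of the minimizer are found by scanning the breakpoints of $f$. For a fixed job sequence, Hashimoto et al.~\cite{HIIY} allow convex $g$ and general piecewise linear $f$, again working on explicit lists of pieces; see also the survey~\cite{Vidal}. When the sequence is a decision, the lists of different states are merged at every stage, and the lemmas bound their length only exponentially. Experimental running times are reported in~\cite{MILP}, but neither a polynomial algorithm nor the true worst-case length appears to have been known.

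In this report the main lemma of~\cite{Giglio} is replaced by one that holds under weaker hypotheses and does not list the concave breakpoints of $f$ (lemma~\ref{lem:x}). For the model of~\cite{Giglio}, with $N$ jobs and $K$ classes, the following results are obtained.
\begin{itemize}
\item All the minimizers that the procedure obtains from lemma~1 of~\cite{Giglio}, with their jump instants, can be computed exactly in $N^{O(K^2)}$ operations. So can an optimal decision for any given state (theorem~\ref{th:alg}).
\item For $K\ge2$ and $N\ge N_0K^4$, where $N_0$ is an absolute constant, the worst-case number of pieces of a cost-to-go function is $N^{\Theta(K^2\log N)}$ (corollary~\ref{cor}). The lower bound also holds for the rule that selects the next class. That rule can therefore be evaluated in polynomial time for fixed $K$, but cannot be listed in polynomial time.
\item The procedure of~\cite{Giglio,GiglioJOSH} takes superpolynomial time even for two classes of unit jobs, no setups, and data of $O(\log^2N)$ bits (theorem~\ref{th:two}).
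\end{itemize}
These are worst-case statements, and no attempt is made to minimize the degree of the polynomial.

Several ideas are borrowed. Treating two kinds of breakpoints separately follows the work of Foschini, Hershberger and Suri on time-dependent shortest paths~\cite{FHS}. The monotonicity argument is that of Topkis~\cite{Topkis}, the parametric search is Megiddo's~\cite{Megiddo}, and counting the setups of each type goes back to Monma and Potts~\cite{MP}. The upper bound uses Gusfield's halving argument~\cite{Gusfield}. Lemma~\ref{lem:chain} adapts the recursive construction for parametric shortest paths of Carstensen~\cite{Car}, Mulmuley and Shah~\cite{MS}, and Gajjar and Radhakrishnan~\cite{GR}. Those constructions choose the length of every arc freely, whereas a scheduling instance offers only one weight and one due date per job. The main work in the lower bounds is to overcome this restriction.

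Section~\ref{sec:def} contains the definitions, and section~\ref{sec:lem} four lemmas with their proofs. Two examples follow in section~\ref{sec:ex}. The algorithm and the upper bound are in section~\ref{sec:app}. The lower bounds, without and with setups, are in sections~\ref{sec:two} and~\ref{sec:setup}.

\section{Definitions}\label{sec:def}

Piecewise linear functions are continuous and have finitely many pieces. The notation $y^+=\max\{y,0\}$ is used, and $A-B=\{a-b:a\in A,\ b\in B\}$ for sets of numbers.

\begin{definition}\label{def:f}
A finite set $\Gamma=\{\gamma_1<\dots<\gamma_C\}$ \emph{splits} a continuous function $f:\mathbb R\to\mathbb R$ if $f$ is concave on each interval $(\gamma_i,\gamma_{i+1})$, $i=0,\dots,C$, where $\gamma_0=-\infty$ and $\gamma_{C+1}=+\infty$.
\end{definition}

A piecewise linear function is split by any finite set containing the points at which its slope increases.

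\begin{definition}\label{def:g}
Let $g$ be convex on $[x_0,x_R]$ and linear between consecutive \emph{nodes} $x_0<\dots<x_R$, where $R\ge0$. For a continuous function $f$, let
\[
h(t)=\min_{x_0\le x\le x_R}\{f(x+t)+g(x)\}.
\]
The largest minimizer is denoted by $x^\circ(t)$, and $y^\circ(t)=t+x^\circ(t)$.
\end{definition}

\begin{definition}\label{def:proc}
An \emph{affine procedure of length $T$} for $f$ is an algorithm that returns $f(y)$ on input $y$ in at most $T$ steps. Each step is an addition, a multiplication by a stored constant, or a comparison. Once the outcomes of the comparisons are fixed, every computed quantity is an affine function of $y$.
\end{definition}

\section{Lemmas}\label{sec:lem}

\begin{lemma}\label{lem:x}
Let $\Gamma$ split $f$, and let $g$ be as in definition~\ref{def:g}.
\begin{enumerate}
\item[(a)] The function $x^\circ$ is right-continuous and all its jumps are upward. As $t$ increases, it is given on consecutive intervals by a subsequence of the $(R+2)(C+1)-1$ expressions
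\begin{equation}\label{eq:list}
x_0,\dots,x_R,\quad\gamma_1-t,\quad x_0,\dots,x_R,\quad\gamma_2-t,\quad\dots,\quad\gamma_C-t,\quad x_0,\dots,x_R.
\end{equation}
\item[(b)] Given $\Gamma$, $g$ and an affine procedure of length $T\ge1$ for $f$, these intervals and expressions can be determined exactly with $O\big((R+1)^3(C+1)(T+C)^2\big)$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part locates the minimizer, the second and third establish the order in~\eqref{eq:list}, and the fourth gives the algorithm.

\underline{First part.} For every $t$, either $x^\circ(t)$ is a node or $y^\circ(t)\in\Gamma$. Otherwise $f(x+t)+g(x)$ would be concave on a neighborhood of its minimizer $x^\circ(t)$. It would then be constant there, and $x^\circ(t)$ would not be the largest minimizer.

\underline{Second part.} The function $y^\circ$ is nondecreasing. Suppose that $t<t'$ and $y=y^\circ(t)>y'=y^\circ(t')$. The numbers $y-t'$ and $y'-t$ lie between $y'-t'$ and $y-t$, and the two pairs have the same sum. Hence they are feasible, and
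\[
g(y-t')+g(y'-t)\le g(y-t)+g(y'-t').
\]
Adding $f(y)+g(y-t)\le f(y')+g(y'-t)$ gives $f(y)+g(y-t')\le f(y')+g(y'-t')$. This contradicts the maximality of $y'$.

It follows that the jumps of $x^\circ$ are upward. The right limit of $x^\circ$ at $t$ is at least $x^\circ(t)$, and it is a minimizer at $t$ by continuity. It therefore equals $x^\circ(t)$.

\underline{Third part.} Let $t<t'$, and let $y=y^\circ(t)$ and $y'=y^\circ(t')$ lie in the same interval $(\gamma_i,\gamma_{i+1})$. Put $x=x^\circ(t)$ and $x'=x^\circ(t')$. Then $x\le x'$. Indeed, if $x'<x$, then for small $\varepsilon>0$
\begin{align*}
0&<[f(y'+\varepsilon)-f(y')]+[g(x'+\varepsilon)-g(x')]\\
&\le[f(y)-f(y-\varepsilon)]+[g(x)-g(x-\varepsilon)]\le0.
\end{align*}
The first inequality holds because $x'$ is the largest minimizer at $t'$. The second follows from $y\le y'$, the concavity of $f$ and the convexity of $g$. The third is the optimality of $x$ at $t$.

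Define $\lambda(t)$ as a position in the list~\eqref{eq:list}. If $y^\circ(t)=\gamma_i$, it is the position of $\gamma_i-t$. If $\gamma_i<y^\circ(t)<\gamma_{i+1}$, it is the position of the node $x^\circ(t)$ in the $(i+1)$-th group of nodes. By the three parts, $\lambda$ is well defined and nondecreasing. Put $\omega_j=\inf\{t:\lambda(t)\ge j\}\in[-\infty,+\infty]$. If $\omega_j<\omega_{j+1}$, the $j$-th expression gives $x^\circ$ on $(\omega_j,\omega_{j+1})$, and also at a finite $\omega_j$ by right-continuity. This proves (a).

\underline{Fourth part.} Compute the values $f(\gamma_i)$ once. To obtain $\lambda(t)$, compare the objective at the nodes and at the feasible points $\gamma_i-t$, take the largest minimizer, and locate $y^\circ(t)$ with respect to $\Gamma$. This is an affine procedure for $\lambda$, of length $T'=O((R+1)(T+C))$.

To find $\omega_j$, maintain a nonempty interval $(a,b)$, initially $\mathbb R$, such that $\lambda(t)<j$ for $t\le a$ and $\lambda(t)\ge j$ for $t\ge b$. Run the procedure for $\lambda$ with a symbolic $t\in(a,b)$. Each comparison asks for the sign of an affine function of $t$. If that function is nonconstant and has a root $t_0\in(a,b)$, compute $\lambda(t_0)$ by an ordinary run and replace $a$ or $b$ by $t_0$ accordingly. The sign is now constant on $(a,b)$, and the symbolic run continues.

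At the end, $\lambda$ has a known constant value on $(a,b)$. If this value is at least $j$, then $\omega_j=a$; otherwise $\omega_j=b$. Each $\omega_j$ costs $O(T'^2)$ operations, which proves (b).
\end{proof}

Lemma~1 of~\cite{Giglio} concerns the case in which $R=1$, $g$ has slope $-\nu$, and $f$ is nondecreasing and piecewise linear. A segment $\gamma_i-t$ can then occur only where the slope of $f$ crosses $\nu$. Thus \eqref{eq:list} gives the shape described there, up to the choice among tied minimizers.

\begin{lemma}\label{lem:h}
Under the hypotheses of lemma~\ref{lem:x},
\begin{equation}\label{eq:h}
h(t)=\min\Big\{\min_{0\le r\le R}\,[f(t+x_r)+g(x_r)],\ \min_{\gamma\in\Gamma:\ x_0\le\gamma-t\le x_R}[f(\gamma)+g(\gamma-t)]\Big\},
\end{equation}
and $\Gamma-\{x_0,\dots,x_R\}$ splits $h$. If $f$ is piecewise linear, so is $h$.
\end{lemma}

\begin{proof}
The formula follows from the first part of the previous proof. The function $h$ is continuous because the feasible interval is compact. On an open interval avoiding $\Gamma-\{x_0,\dots,x_R\}$, the set of feasible $\gamma$ is constant, the terms of the first kind are concave, and those of the second kind are affine. Their minimum is concave, and it is piecewise linear if $f$ is.
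\end{proof}

\begin{lemma}\label{lem:sum}
If $\Gamma_1$ splits $f_1$ and $\Gamma_2$ splits $f_2$, then $\Gamma_1\cup\Gamma_2$ splits $f_1+f_2$ and $\min\{f_1,f_2\}$.
\end{lemma}

\begin{proof}
Sums and minima of concave functions are concave.
\end{proof}

The last lemma is the common source of the two lower bounds.

\begin{lemma}\label{lem:chain}
Let $m\ge1$, $q\ge2$ and $L\ge(2^m-1)(q-1)$ be integers. There is a polynomial
\[
F(z,t)=\sum_{j=1}^{2^m}\big(A_jz_j^2+B_jz_j+C_j\,t\,z_j\big)-\sum_{j=1}^{2^m-1}b_jz_jz_{j+1},\qquad b_j>0,
\]
with integer coefficients of absolute value at most $(qL)^{O(m)}$, and there are $q^m$ \emph{test instants} in $[0,\frac18]$, with the following property. At each test instant, $F(\cdot,t)$ has a unique minimizer in $\{0,\dots,L\}^{2^m}$, and these minimizers are pairwise different. In particular, $\min_zF(z,t)$ has at least $q^m$ pieces on $[0,\frac18]$.
\end{lemma}

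\begin{proof}
Put $n=8q$. For a nonzero integer $D$, a polynomial $F_i^D$ in $t$ and $2^i$ further variables is defined recursively, starting from $F_0^D=0$. For $i\ge1$, divide $z$ into halves $z'$ and $z''$. Let $u$ be the last entry of $z'$ and $v$ the first entry of $z''$. With $H=8L|D|$, set
\[
F_i^D(z,t)=F_{i-1}^{D-H}(z',t)+F_{i-1}^{H}(z'',t)+n^{-i}\Big[\frac H2(v-u)^2+Du(v-u)\Big]-Ht(v-z_1).
\]
The only new product of two different entries of $z$ is $uv$, and its coefficient is $n^{-i}(D-H)<0$.

The test instants are $t=\sum_{i=1}^me_in^{-i}$ with digits $e_i\in\{0,\dots,q-1\}$. Fix one, and let $t_i=\sum_{j\le i}e_jn^{-j}$. Then $0\le n^i(t-t_i)<\frac18$ for $0\le i\le m$. Let $\Delta_0$ be the empty sequence and $\Delta_i=(\Delta_{i-1},e_i,\Delta_{i-1})$. It is claimed that, for $z\in\{0,\dots,L\}^{2^i}$,
\begin{equation}\label{eq:inv}
F_i^D(z,t)=D\,t_i\,z_1+\kappa+E(z).
\end{equation}
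Here $\kappa$ does not depend on $z$, $E(z)=0$ if the sequence of differences $z_{j+1}-z_j$ is $\Delta_i$, and $E(z)\ge L|D|n^{-i}$ otherwise.

The claim is trivial for $i=0$. For $i\ge1$, apply it to the two halves, with remainders $E'$ and $E''$. Put $\varepsilon=n^i(t-t_i)$ and $w=v-u-e_i$, and let $p\in[0,L]$ be the sum of the entries of $\Delta_{i-1}$. Substituting $t=t_{i-1}+n^{-i}(e_i+\varepsilon)$ and $v=u+e_i+w$ gives~\eqref{eq:inv} with $E=X+Y+E''$, where
\begin{align*}
X&=n^{-i}\big[H(w^2/2-\varepsilon w)+Duw\big],\\
Y&=E'+n^{-i}\big[De_i-H(e_i+\varepsilon)\big](u-z_1-p).
\end{align*}
The three terms are estimated separately.
\begin{itemize}
\item If $w=0$, then $X=0$. Otherwise $X\ge n^{-i}|w|(3H/8-L|D|)\ge L|D|n^{-i}$.
\item If the differences of $z'$ are $\Delta_{i-1}$, then $Y=0$. Otherwise, since $e_i+\varepsilon<n/8$ and $|u-z_1-p|\le2L$,
\[
Y\ge Ln^{1-i}\Big[(H-|D|)-\frac{H+|D|}4\Big]\ge L|D|n^{-i}.
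\]
\item If the differences of $z''$ are $\Delta_{i-1}$, then $E''=0$. Otherwise $E''\ge LHn^{1-i}\ge L|D|n^{-i}$.
\end{itemize}
This proves the claim.

Take $F=2n^m(F_m^1+z_1)$. Its coefficients are integers of the stated size, because every parameter $D$ in the recursion satisfies $|D|\le(9L)^m$. By~\eqref{eq:inv}, its unique minimizer has $z_1=0$ and differences $\Delta_m$. This vector is feasible by the assumption on $L$, and it determines all the digits $e_i$. By uniqueness, the $q^m$ corresponding affine functions of $t$ are different, and each equals $\min_zF$ near its test instant.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Example 1}

The following function arises in section~5 of~\cite{Giglio}. Let $f$ have breakpoints $6,12,14,16,18,19$ and slopes $0,\frac12,\frac34,\frac54,\frac34,\frac54,\frac32$, and let $g(x)=2-x$ on $[1,2]$. The set $\Gamma=\{6,12,14,18,19\}$ splits $f$. The minimizer runs through the subsequence
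\[
2,\quad14-t,\quad1,\quad2,\quad18-t,\quad1
\]
of~\eqref{eq:list}, with changes at $t=12,\,13,\,14.5,\,16,\,17$. The jump at $14.5$ is the passage from $x_0$ to $x_1$ inside one group. The concave breakpoint $16$ is not needed in $\Gamma$.

\subsection{Example 2}

The length of the list~\eqref{eq:list} cannot be reduced. Let $R\ge1$, let $g$ have slopes $-\nu_1<\dots<-\nu_R$, and choose $\mu_0>\nu_1>\mu_1>\dots>\nu_R>\mu_R$. On each interval $(\gamma_i,\gamma_{i+1})$, let $f$ take the slopes $\mu_0,\dots,\mu_R$ in this order, each over a length greater than $x_R-x_0$. If the window $[t+x_0,t+x_R]$ lies in a piece of slope $\mu_r$, the unique minimizer is $x_r$. If the window contains $\gamma_i$, it is $\gamma_i-t$. Hence every expression in~\eqref{eq:list} occurs.

\section{Application to family scheduling}\label{sec:app}

There are $N\ge2$ jobs in $K$ classes, executed without idle time or preemption. The jobs of each class are executed in index order. The $i$-th job of class $k$ costs $c_{k,i}(y)$ if it is completed at time $y$, and a processing time $x$ for it costs $g_k(x)$. If the previous job was of class $a$, a setup time $st_{a,k}$ and a setup cost $sc_{a,k}$ are incurred first; $a=0$ denotes the start.

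The \emph{basic model} is that of~\cite{Giglio,MILP}:
\[
c_{k,i}(y)=\alpha_{k,i}(y-dd_{k,i})^+,\qquad g_k(x)=\beta_k(pt_k^{\rm nom}-x)\quad\text{on }[pt_k^{\rm low},pt_k^{\rm nom}].
\]
Its data are nonnegative, $dd_{k,i}\le dd_{k,i+1}$, and no setup is needed at the start or within a class. In this section, more generally, each $c_{k,i}$ is any piecewise linear function with at most $p\ge1$ breakpoints, and each $g_k$ is convex and piecewise linear with at most $R$ pieces. Put
\[
W=(N+1)^{K(K+R+2)}.
\]
In the basic model $p=R=1$, so that $W=N^{O(K^2)}$.

A state consists of the time $t$ and a discrete part $u=(n_1,\dots,n_K,a)$, which records the numbers of completed jobs and the last class served. There are at most $(K+1)(N+1)^K\le W$ discrete states. The optimal cost-to-go $J_u$ is zero if no job remains. Otherwise, let $v$ be the discrete state reached by serving an unfinished class $k$. Then
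\begin{equation}\label{eq:dp}
\begin{aligned}
f_{u,k}(y)&=sc_{a,k}+c_{k,n_k+1}(y+st_{a,k})+J_v(y+st_{a,k}),\\
J_u(t)&=\min_k\ \min_x\ \{f_{u,k}(x+t)+g_k(x)\}.
\end{aligned}
\end{equation}
Let $x^\circ_{u,k}(t)$ be the largest minimizer of the inner problem. It is the optimal processing time on condition that class $k$ is served next.

\begin{theorem}\label{th:alg}
With $(pW)^{O(1)}$ arithmetic operations and comparisons, one can compute explicitly all the functions $x^\circ_{u,k}$ on the whole real line. Within the same bound, one can compute $J_u(t)$ and an optimal decision for any given state $(u,t)$. For fixed $K$ and $R$ and rational data, the algorithm is strongly polynomial.
\end{theorem}

\begin{proof}
\underline{First part.} Let $\Theta$ be the set of all breakpoints of the functions $c_{k,i}$, so that $|\Theta|\le pN$. Let $\Sigma_j$ be the set of sums of at most $j$ numbers of the form $st_{a,k}+x$, where $x$ is a node of $g_k$. The empty sum is included. A sum is determined by how often each of the $K(K+1)$ setup times and each of the at most $K(R+1)$ nodes is used. Hence $|\Sigma_N|\le W$.

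If $j$ jobs remain in $u$, then $\Theta-\Sigma_j$ splits $J_u$. This is clear for $j=0$. For $j\ge1$, induction and lemma~\ref{lem:sum} show that
\[
\Gamma_{u,k}=\Theta-\Sigma_{j-1}-\{st_{a,k}\}
\]
splits $f_{u,k}$. Lemmas~\ref{lem:h} and~\ref{lem:sum} then give the assertion for $J_u$. Note that $|\Gamma_{u,k}|\le pNW$.

\underline{Second part.} Call the values $f_{u,k}(\gamma)$, for all $k$ and all $\gamma\in\Gamma_{u,k}$, the \emph{table} of $u$. Suppose that the tables of $u$ and of all states reachable from $u$ are known. Expand the inner minimum in~\eqref{eq:dp} by~\eqref{eq:h}. The terms that involve a point $\gamma$ are obtained from a table and require no recursion. Every other term calls a successor state, at a time increased by a setup time plus a node.

The evaluation of $J_u(t)$ therefore needs only values $J_v(t+\sigma)$ with $\sigma\in\Sigma_N$. There are at most $W^2$ of them, and each is computed once. This is an affine procedure for $J_u$ of length $(pW)^{O(1)}$. It gives such a procedure for every function $f_{u',k}$ whose move leads to $u$.

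All tables can thus be filled in order of increasing number of remaining jobs. Lemma~\ref{lem:x}(b) then produces every $x^\circ_{u,k}$. A term that attains the minimum in the evaluation of $J_u(t)$ provides an optimal class and processing time.

\underline{Third part.} Unroll the recursion, including the table entries. Every time or duration that occurs is a signed sum of $O(N)$ input numbers and possibly $t$. Every cost is a sum of $O(N)$ setup costs and values of linear pieces of the $c_{k,i}$ and $g_k$ at such arguments. The affine functions that are compared therefore have coefficients of polynomial bit length. The same holds for their roots, and for their values at those roots.
\end{proof}

\begin{theorem}\label{th:upper}
Every $J_u$ has at most $(pW)^{O(1)}(2W^2+2)^{\lceil\log_2N\rceil}$ pieces. In the basic model this is $N^{O(K^2\log N)}$.
\end{theorem}

\begin{proof}
Let $j\ge1$ jobs remain in $u$, and let $I$ be one of the at most $pNW+1$ open intervals into which $\Theta-\Sigma_j$ divides the line. Represent the evaluation of $J_u(t)$ by a graph with layers $0,\dots,j$. Layer $i$ contains the pairs $(v,\sigma)$, $\sigma\in\Sigma_i$, that are called after $i$ jobs, and one absorbing vertex. A term of~\eqref{eq:h} that uses a node is an arc to the pair it calls, and its length is the cost of that move. A term that uses a point $\gamma$ is an arc to the next absorbing vertex, of length $f_{v,k}(\gamma)+g_k(\gamma-t-\sigma)$. Consecutive absorbing vertices are joined at length zero. Then $J_u(t)$ is the distance from $(u,0)$ to the last layer.

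For $t\in I$, no completion time on an arc of the first kind belongs to $\Theta$. Also, no argument $\gamma-t-\sigma$ is a node of $g_k$. Hence the set of arcs is constant on $I$, and all lengths are affine there. Each layer has at most $V=W^2+1$ vertices, and two vertices are joined by $(pW)^{O(1)}$ arcs.

Let $\pi(i)$ be the largest number of pieces on $I$ of a finite distance between vertices at most $i$ layers apart. Such a distance is concave, so it is the minimum of the affine functions that extend its pieces. The sum of two such distances has at most $2\pi(i)$ pieces. Minimizing over the vertices of a middle layer gives $\pi(2i)\le2V\pi(i)$. Since $\pi(1)\le(pW)^{O(1)}$ and $J_u$ has at most $V\pi(j)$ pieces on $I$, the bound follows.
\end{proof}

The next two sections use the basic model with fixed processing times. The same instances work with $pt_k^{\rm low}<pt_k^{\rm nom}$ if each $\beta_k$ exceeds the sum of all tardiness weights, because compression is then never optimal. The cost-to-go in the initial discrete state is denoted by $J$.

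\section{Application to family scheduling -- Lower bound without setup}\label{sec:two}

\begin{theorem}\label{th:two}
For every $m\ge1$ there is an instance of the basic model with two classes, $N=6\cdot16^m$ unit jobs, no setups, and rational data of $O(\log^2N)$ bits each, in which $J$ has at least $4^{m^2}$ pieces. Moreover, there are $4^{m^2}$ initial times whose sets of optimal job sequences are pairwise disjoint.
\end{theorem}

\begin{proof}
Take $F$ from lemma~\ref{lem:chain} with $q=4^m$ and $L=8^m$, and put $\ell=2^{m+1}$. Throughout, $t\in[0,\frac18]$. The first part modifies $F$, the second defines the instance, the third restricts its optimal sequences, and the fourth computes their cost.

\underline{First part.} Introduce variables $s_1,\dots,s_\ell\in\{0,\dots,L\}$. Replace $z_j$ by $s_{2j-1}$ in the first sum of $F$, and $z_jz_{j+1}$ by $(L-s_{2j})s_{2j+1}$ in the second. Then add
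\[
\Lambda\sum_j(\eta_j^2+2t\eta_j),\qquad\eta_j=s_{2j-1}+s_{2j}-L.
\]
Call the result $G$. Each summand is zero if $\eta_j=0$ and at least $\frac34$ otherwise. For a large integer $\Lambda$, therefore, $\min_sG=\min_zF$ and the minimizers correspond to each other. Up to an affine function of $t$, and with new coefficients,
\begin{equation}\label{eq:G}
G(s,t)=\sum_{j=1}^{\ell}\big(A_js_j^2+B_js_j+C_j\,t\,s_j\big)+\sum_{j=1}^{\ell-1}b_js_js_{j+1},\qquad b_j>0.
\end{equation}
The numbers $A_j-\Lambda$ and $C_j-2\Lambda$ do not depend on $\Lambda$. Thus, for large $\Lambda$, one also has $C_j>0$ and
\[
\theta_{j,i}:=\frac12+i\,\frac{2A_j-C_j}{C_j}\in\Big[\frac14,\frac34\Big],\qquad i=1,\dots,L.
\]

\underline{Second part.} For $j=1,\dots,\ell$, create a group $X_j$ of $L$ jobs and a group $Y_j$ of $2L$ jobs. The first class consists of $X_1,Y_2,X_3,\dots$ and the second of $Y_1,X_2,Y_3,\dots$, in these orders. Then $N=3L\ell=6\cdot16^m$. With $T_j=3L(j-1)$ and $w_j=b_1+\dots+b_{j-1}$, the data are the following.
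\begin{center}
\begin{tabular}{|l|l|l|}
\hline
job & weight & due date\\
\hline
every job of $X_j$ & $M+w_j$ & $(T_j-L)^+$\\
job $i$ of $Y_j$, $1\le i\le L$ & $C_j$ & $T_j+2i-\theta_{j,i}$\\
job $i$ of $Y_j$, $L<i<2L$ & $0$ & $T_j+2L$\\
last job of $Y_j$ & $2LM+v_j$ & $T_j+2L$\\
\hline
\end{tabular}
\end{center}
The due dates are nondecreasing in each class. The numbers $v_j$ are fixed in the fourth part, independently of $M$, and $M$ is then taken large.

\underline{Third part.} Call a sequence \emph{regular} if each $Y_j$ is executed consecutively and these groups appear in the order $Y_1,\dots,Y_\ell$. In a regular sequence, let $s_j$ be the number of jobs of $X_j$ that precede $Y_j$. Then $Y_j$ starts at time $t+T_j+s_j$. The jobs between $Y_j$ and $Y_{j+1}$ are the last $L-s_j$ of $X_j$ and the first $s_{j+1}$ of $X_{j+1}$, in any interleaving. Every $s\in\{0,\dots,L\}^\ell$ occurs.

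Write the cost of a sequence as $MZ+Z'$, where $Z$ and $Z'$ do not depend on $M$. Thus $Z$ is the tardiness of the jobs of the groups $X_j$, plus $2L$ times that of the last jobs of the groups $Y_j$. Let $y_e$ be the completion time of job $e$, and $\bar y_j$ that of the last job of $Y_j$. From $(y-dd)^+=y-dd+(dd-y)^+$ one obtains
\[
Z=\text{const}+\sum_ey_e+\sum_j\sum_{e\in Y_j}(\bar y_j-y_e)+Z^-,
\]
where $Z^-\ge0$ is the earliness of the jobs counted in $Z$, with the same multiplicities. The first sum is the same for all sequences. Each inner sum in the second is an integer, and it is minimal exactly when $Y_j$ is consecutive. A regular sequence has $Z^-=0$. Hence all regular sequences have the same value of $Z$.

Every other sequence exceeds this value by at least $1$. This is clear if some $Y_j$ is not consecutive. Otherwise, some $Y_{j+1}$ precedes $Y_j$. At the end of $Y_{j+1}$, the completed jobs then belong to $Y_{j+1}$, to $X_j$, or to groups of index less than $j$. There are at most $T_{j+1}$ of them, so the last job of $Y_{j+1}$ is early by at least $2L-t\ge1$.

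Take $M$ larger than $2\max|Z'|$, over all sequences and all $t$, and larger than every $|v_j|$. Then the weights are nonnegative, and the optimal sequences are the regular ones that minimize $Z'$.

\underline{Fourth part.} Fix $s$. Job $i\le L$ of $Y_j$ has lateness $t+s_j-i+\theta_{j,i}$, which is positive exactly when $i\le s_j$. These jobs contribute
\[
C_j\sum_{i=1}^{s_j}(t+s_j-i+\theta_{j,i})=A_js_j^2+C_j\,t\,s_j+\Big(A_j-\frac{C_j}2\Big)s_j
\]
to $Z'$.

All jobs of the groups $X_j$ are late, and $w_{j+1}>w_j$. Between $Y_j$ and $Y_{j+1}$ it is therefore best to execute the jobs of $X_{j+1}$ first. Put $s_0=L$ and $s_{\ell+1}=0$. Job $i$ of $X_j$ is then completed at
\[
t+T_j+i+\begin{cases}s_{j-1}-L&\text{if }i\le s_j,\\ s_{j+1}+2L&\text{if }i>s_j.\end{cases}
\]
Up to an affine function of $t$, these groups contribute
\[
\sum_jw_j\big[s_j(s_{j-1}-L)+(L-s_j)(s_{j+1}+2L)\big].
\]
This is $\sum_jb_js_js_{j+1}$ plus an affine function of $s$. Finally, the last job of $Y_j$ contributes $v_j(t+s_j)$. Choose $v_j$ so that the total coefficient of the linear term in $s_j$ is $B_j$.

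By~\eqref{eq:G}, $J(t)$ now differs from $\min_zF(z,t)$ by an affine function, and every optimal sequence determines a minimizer of $F$. Lemma~\ref{lem:chain} gives both assertions, since $q^m=4^{m^2}$. The coefficients of $F$, and $N$ itself, are at most $2^{O(m^2)}$. Hence $\Lambda$ and then $M$ can be chosen at most $2^{O(m^2)}$, which proves the bound on the data.
\end{proof}

\section{Application to family scheduling -- Lower bound with setup}\label{sec:setup}

With sequence-dependent setups, each pair of classes can supply one digit of a number stored in the accumulated setup time. The variables of lemma~\ref{lem:chain} can then range over $N^{\Omega(K^2)}$ values.

\begin{theorem}\label{th:setup}
Let $K\ge5$, $d=\lfloor(K-1)(K-2)/4\rfloor$ and $m\ge1$. There is an instance of the basic model with at most $K$ classes, at most $40d\,4^m$ jobs, equal processing times and no setup costs, in which $J$ has at least $2^{(d-1)m^2}$ pieces. Moreover, there are $2^{(d-1)m^2}$ initial times whose sets of optimal job sequences are pairwise disjoint.
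\end{theorem}

\begin{proof}
Put $B=2^m$, $q=B^{d-1}$, $L=B^d-1$, $U=2L+1$ and $\ell=2^{m+1}$. Take $F$ from lemma~\ref{lem:chain}, and let $t\in[0,\frac18]$. The first two parts express $F$ through binary choices. The last two realize these choices by jobs.

\underline{First part.} Form a list of steps $\sigma_1,\dots,\sigma_n$ consisting of $\ell$ rounds, each with two phases. The first phase contains $B-1$ copies of each of the numbers $\pm(U+1)B^e$, $e=0,\dots,d-1$. The second contains $B-1$ copies of each of $\pm UB^e$. Thus $n\le8d\,4^m$, and $|\sigma_i|$ takes at most $2d$ values. For $\xi\in\{0,1\}^n$ put
\[
\tau_i=t+\sigma_1\xi_1+\dots+\sigma_i\xi_i.
\]
Let $y_j=t+s_j$ be the value of $\tau_i$ at the end of round $j$, with $s_0=0$. The two phases of a round add $(U+1)r$ and $Ur'$, where $r$ and $r'$ range independently over the integers in $[-L,L]$.

Call $\xi$ \emph{admissible} if every $s_j$ lies in $\{0,\dots,L\}$. In that case $U|r+r'|=|s_j-s_{j-1}-r|\le2L<U$ in round $j$. Hence $r'=-r$ and $r=s_j-s_{j-1}$, and the value of $\tau_i$ between the two phases is $(U+1)y_j-Uy_{j-1}$. Every $s\in\{0,\dots,L\}^\ell$ arises from an admissible $\xi$.

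\underline{Second part.} Let $\mathcal V$ be the linear span of the functions $\xi_i\tau_i$ and $\xi_i$. Say that a function of $(s,t)$ is \emph{available} if, on admissible $\xi$, it agrees with a member of $\mathcal V$ up to a function of $t$ alone. Since
\[
\tau_i^2-\tau_{i-1}^2=2\sigma_i\,\xi_i\tau_i-\sigma_i^2\,\xi_i,
\]
every $\tau_i^2-t^2$ belongs to $\mathcal V$, as does every $\tau_i-t$. Hence $s_j$ and $y_j^2$ are available. So is $(s_j-s_{j-1})^2$, by the identity
\[
\big((U+1)y_j-Uy_{j-1}\big)^2=(U+1)y_j^2-Uy_{j-1}^2+U(U+1)(s_j-s_{j-1})^2.
\]
It follows that $y_{j-1}y_j$ is available. With $\eta_j=s_{2j-1}+s_{2j}-L$, so is
\[
(y_{2j-1}+y_{2j}-L)^2-4t^2=\eta_j^2+4t\eta_j.
\]
This penalty is zero if $\eta_j=0$ and at least $\frac12$ otherwise.

Suppose that all $\eta_j$ vanish, and put $z_j=s_{2j-1}$. Then, up to functions of $t$,
\[
y_{2j-1}^2+y_{2j}^2=2z_j^2-2Lz_j,\qquad y_{2j-1}^2-y_{2j}^2=4tz_j+2Lz_j,
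\]
and $(s_{2j+1}-s_{2j})^2=(z_j+z_{j+1}-L)^2$. Together with the $z_j$, these expressions generate all monomials of $F$. Thus some available function equals $F(z,t)$ whenever all $\eta_j$ vanish.

Add to it a large multiple of the sum of the penalties, and represent the result in $\mathcal V$. Next add a still larger multiple of $\sum_j\dist(y_j,[0,L+\frac12])$, which is zero for admissible $\xi$ and at least $\frac12$ otherwise. This gives a function
\begin{equation}\label{eq:psi}
\Psi(\xi,t)=\sum_{i=1}^n\Big[\xi_i(a_i\tau_i+b_i)+c_i\dist\big(\tau_i,[0,L+\tfrac12]\big)\Big],\qquad c_i\ge0.
\end{equation}
Every minimizer of $\Psi$ is admissible, has all $\eta_j=0$, and determines a minimizer of $F$. Moreover, $\min_\xi\Psi=\min_zF+\varphi(t)$. The function $\varphi$ is affine, because it equals $\Psi-F$ for any fixed admissible $\xi$ with all $\eta_j=0$.

\underline{Third part.} All jobs have processing time $P$, a large integer. Assign to each value of $|\sigma_i|$ its own pair among the first $K-1$ classes; this is possible because $2d\le\binom{K-1}2$. The setup time within the pair is $|\sigma_i|$ in one direction and zero in the other. All other setup times are zero.

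Block $i$ consists of five jobs: one job of each class in the pair assigned to $|\sigma_i|$, and three jobs of class $K$. In each class, jobs are ordered by block. The first two jobs are named $I_i^0$ and $I_i^1$ so that, when they are adjacent and $I_i^{\xi_i}$ comes second, the setup time between them is $\sigma_i\xi_i+(-\sigma_i)^+$. Put
\[
E_i=(5i-3)P+\sum_{j\le i}(-\sigma_j)^+,\qquad b_i'=b_i-\sigma_i\sum_{j\ge i}(P+c_j),\qquad\rho_i=\frac{P^2/2+b_i'}{P+a_i}.
\]
The data of block $i$ are the following.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
job & weight & due date\\
\hline
$I_i^0$ & $P$ & $E_i-P/2$\\
$I_i^1$ & $P+a_i$ & $E_i-\rho_i$\\
first job of class $K$ & $c_i$ & $E_i+P$\\
second job of class $K$ & $c_i$ & $E_i+2P+L+1/2$\\
third job of class $K$ & $P$ & $E_i+7P/2$\\
\hline
\end{tabular}
\end{center}
As $P\to\infty$, one has $\rho_i/P\to\frac12$. For large $P$, the weights are therefore nonnegative, and the due dates are positive and increasing in each class.

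Call a sequence \emph{standard} if the blocks are executed one after another in order, each beginning with its two jobs $I_i^0$ and $I_i^1$ in either order. Standard sequences correspond to the vectors $\xi$, and the second job of block $i$ is completed at $E_i+\tau_i$. For large $P$, the first and fifth jobs of a block are on time and the second is late. The block then costs
\[
\frac{P^2}2+P\tau_i+\xi_i(a_i\tau_i+b_i')+c_i\big[\tau_i^++(\tau_i-L-\tfrac12)^+\big].
\]
The bracket equals $\tau_i+\dist(\tau_i,[0,L+\frac12])$. On summing over $i$, the definition of $b_i'$ cancels the dependence of $\sum_i(P+c_i)\tau_i$ on $\xi$. The cost of a standard sequence is thus $\Psi(\xi,t)$ plus an affine function of $t$ that does not depend on $\xi$.

\underline{Fourth part.} It remains to show that all optimal sequences are standard when $P$ is large. The cost of any sequence, divided by $P^2$, converges uniformly in $t$ to its cost in a limit instance. That instance has unit jobs, no setups and initial time $0$. Its jobs $I_i^0$ and $I_i^1$ have weight $1$ and due date $5i-\frac72$. The last job of block $i$ has weight $1$ and due date $5i+\frac12$, and the other jobs have weight $0$. Every standard sequence has limit cost $n/2$.

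Consider the $5i-3$ jobs formed by blocks $1,\dots,i-1$ together with $I_i^0$ and $I_i^1$. In any sequence, the last of them to be executed has weight $1$, because a job of weight $0$ precedes the last job of its block. It is due by $5i-\frac72$ and is completed no earlier than $5i-3$. So a job of weight $1$ is overdue throughout $(5i-\frac72,5i-3)$.

The limit cost is the integral over time of the number of overdue jobs of weight $1$. It is therefore at least $n/2$, and equality requires that no such job be overdue on an interval outside these $n$ intervals. In that case the $5i-3$ jobs occupy the first $5i-3$ positions, and the last job of block $i$ is completed by time $5i$, for every $i$. The sequence is then standard. Since there are finitely many sequences, all optimal ones are standard for large $P$.

Consequently $J$ differs from $\min_zF$ by an affine function on $[0,\frac18]$, and every optimal sequence determines a minimizer of $F$. There are $5n\le40d\,4^m$ jobs, and $q^m=2^{(d-1)m^2}$. Lemma~\ref{lem:chain} completes the proof.
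\end{proof}

\begin{corollary}\label{cor}
There are absolute constants $c_1,c_2,N_0>0$ such that the following holds for $K\ge2$ and $N\ge N_0K^4$. Among instances of the basic model with at most $K$ classes and at most $N$ jobs, the largest number of pieces of a cost-to-go function lies between
\[
N^{c_1K^2\log N}\qquad\text{and}\qquad N^{c_2K^2\log N}.
\]
Moreover, there is such an instance in which every optimal strategy, in some discrete state, changes its choice of class at least $N^{c_1K^2\log N}$ times as $t$ varies.
\end{corollary}

\begin{proof}
The upper bound is theorem~\ref{th:upper}. For the lower bound, use theorem~\ref{th:two} if $K\le4$ and theorem~\ref{th:setup} if $K\ge5$, with the largest $m$ for which the stated number of jobs is at most $N$. In both cases $m=\Omega(\log N)$, and in the second $d-1=\Omega(K^2)$. This gives $Q=N^{\Omega(K^2\log N)}$ pieces, and $Q$ initial times with pairwise disjoint sets of optimal sequences.

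Follow an optimal strategy from two consecutive ones of these times, $t<t'$. No job is compressed. The two runs therefore first differ in a discrete state $u$ that they reach at times $t+\sigma$ and $t'+\sigma$, with the same $\sigma\in\Sigma_N$. There are at most $W^2=N^{O(K^2)}$ pairs $(u,\sigma)$. One pair thus accounts for at least $(Q-1)/W^2$ intervals with disjoint interiors, at whose ends the strategy selects different classes in state $u$. The last assertion follows after decreasing $c_1$ and increasing $N_0$.
\end{proof}

\end{document}
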